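# The Capacity of Multi-Pulse Time-of-Flight Mass Spectrometry for Sparse Spectra at Low Ion Flux

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-of-flight mass spectrometer can acquire a sparse spectrum faster by firing new pulses while earlier ions are still in flight. We determine how much faster, in an idealized Poisson model with positive background. The spectrum has $k$ lines in $n$ bins, with $k\to\infty$ and $k/n\to0$, and the abundances have a known limiting distribution bounded away from zero. At ion flux $s$, the shortest time in which a nonadaptive pulse sequence can give arbitrarily small normalized $\ell_1$ error is asymptotically $k\log(n/k)/(sC)$, provided that this is much longer than one flight time. The constant $C$ is given by an explicit variational formula. The lower bound covers every estimator, and feedback can improve on it by at most a constant factor. A randomized periodic pulse sequence approaches the bound for any fixed placement of the lines, with polynomial decoding time at any fixed accuracy. For evenly spread lines, random bursts approach it with nearly linear decoding time. For the abundances and background simulated by Moore, Massimino, and Davenport, we prove that independent pulsing with probability $\theta^*/k$, after a short pilot, is asymptotically optimal among all nonadaptive pulse sequences. Numerically, $\theta^*\approx1.5$.

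## I. INTRODUCTION

A mass spectrum records how abundant each ion species is in a sample. In *time-of-flight mass spectrometry* (TOFMS), a pulse launches a packet of ions toward a detector, and each species is identified by its delay. One packet contains few ions of any given species, so many packets must be accumulated. A conventional instrument waits for the slowest ions before it launches the next packet.

When only $k$ of the $n$ possible delays are occupied, most of that waiting is wasted. Hadamard-transform instruments [2] and instruments with random firing times [3] therefore let the packets overlap and separate them by computation. Overlap has a price, because each species then suffers the shot noise of the others [4].

Moore, Massimino, and Davenport [1] asked how often such an instrument should fire. They proved that independent pulses of probability $p\lesssim1/k$ give an expander graph once the sequence has length $\Omega(k^3\log(n/k))$. Their simulations with Poisson noise favored $p\approx2/k$, and they argued for a speed-up of order $n/k$. Expansion does not involve the noise, however. It does not tell us how long an acquisition must last, which rate is best, or whether some other pulse sequence would be faster.

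Other work on sparse Poisson inverse problems gives error rates up to constant or logarithmic factors [5], [6], including upper bounds for random convolutions [7]. The analogous design problem for coded apertures has been studied through mutual information [8]. Sharp thresholds for support recovery are known for sensing matrices with independent entries [9]. We know of no sharp threshold for Poisson deconvolution with a designed pulse sequence.

Here we find the minimum acquisition time, including its constant, over all nonadaptive pulse sequences. The result is sharp when the acquisition lasts many flight times. It assumes a known background and abundance distribution, and it holds at every sparsity $1\ll k\ll n$. We also give efficient decoders, and we prove that the scheme of [1], at the right rate, is optimal for the abundances and background studied there.

The main obstacle is that a convolution contains little randomness. A good sequence of length $T$ has about $T/k$ pulses, which can be far fewer than $k$, so the usual random-coding bound over all supports is unavailable. Our first construction borrows the random dilation of sparse Fourier algorithms [10] to split the spectrum into problems with boundedly many lines, at an arbitrarily small loss of rate. Our second rests on the observation that a burst of pulses is a spatially coupled design in the sense of [11], [12]. We decode it successively, as in [13], [14], and control error propagation by limiting how many lines may claim the same ion. The lower bound follows the multiple-access view of support recovery [9], [15]. That the throughput stays bounded as lines are added parallels a result on the Poisson multiple-access channel [16].

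## II. A MATHEMATICAL MODEL OF ION COUNTING

Let $x\in\mathbb R_+^n$ be the spectrum and $S$ its support, whose elements we call *lines*. Let $a_0,\dots,a_{m-1}\in\{0,1\}$ be the pulse sequence, extended by zeros. During the acquisition time $T=m+n-1$ we observe independent counts

$$y_t\sim\mathrm{Poisson}(s\lambda_t),\qquad \lambda_t=\gamma+\sum_{j=1}^n a_{t-j}x_j,\qquad 1\le t\le T. \tag{1}$$

The relative background $\gamma>0$ is fixed, while the flux $s>0$ may depend on $n$ in any way. The model of [1] has $s=1$. Throughout, logarithms are natural and

$$k\to\infty,\qquad \rho=k/n\to0,\qquad \ell=\log(n/k).$$

Fix an abundance distribution $\mu$ on $(0,1]$ whose support has least point $u_0>0$. A sequence of spectra is *admissible* if its nonzero entries lie in $[u_0,2]$ and $\frac1k\sum_{j\in S}\delta_{x_j}\to\mu$ weakly. The upper limit 2 allows two species to share an occasional bin. The positions of the lines are arbitrary. An admissible sequence is *evenly spread* if $\frac1k\sum_{j\in S}\delta_{(j/n,x_j)}$ tends to the product of Lebesgue measure on $[0,1]$ and $\mu$, as happens for uniformly random positions.

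A *scheme* consists of a possibly random pulse sequence and an estimator $\hat x$. It may use $n,k,s,\gamma$, and $\mu$. Unless we call it adaptive, its pulses do not depend on the counts. Its error on a fixed spectrum is

$$\mathcal E=\tfrac1k\,\mathbb E\|\hat x-x\|_1 .$$

Thresholding $\hat x$ at $u_0/2$ gives at most $2\|\hat x-x\|_1/u_0$ misses and false discoveries. Thus $\mathcal E$ controls all three performance measures of [1].

We now define the capacity. Put $D(\alpha\|\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$ and

$$\psi(u,\lambda)=D(\lambda+u\|\lambda)=\int_0^u\log(1+v/\lambda)\,dv .$$

The function $\psi$ increases in $u$ and is decreasing and convex in $\lambda$. It satisfies $\psi(u,\lambda)\le u^2/(2\lambda)$ and $\psi(cu,\lambda)\le c^2\psi(u,\lambda)$ for $c\ge1$.

Rank the lines from strongest to weakest by the nonincreasing, right-continuous function $u:[0,1]\to[u_0,1]$ that carries Lebesgue measure to $\mu$, with $u(1)=u_0$. The *load* $\theta$ is the mean number of lines that arrive in one sample, so independent pulsing has $\theta=kp$. We model the ranks of these lines by a Poisson process of rate $\theta$ on $[0,1]$. Given $f:[0,1]\to[0,1]$, declare each point $v$ *known* independently with probability $f(v)$. The expected intensity given the known points is

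$$\Lambda_\theta[f]=\gamma+\sum_{v\text{ known}}u(v)+\theta\int_0^1(1-f)u .$$

Write $\Lambda_\theta(q)$ for the case $f=1_{[0,q)}$, and set

$$R_\theta[f](v)=\theta\,\mathbb E\,\psi(u(v),\Lambda_\theta[f]),\qquad R_\theta(q)=\theta\,\mathbb E\,\psi(u(q),\Lambda_\theta(q)).$$

Thus $R_\theta(q)$ is the rate at which evidence for a line of rank $q$ accumulates when all stronger lines are known.

A scheme may divide its time equally among a finite list of loads $\Theta=(\theta_1,\dots,\theta_L)$. A subscript $\Theta$ denotes the average over this list. Define

$$C(\Theta)=\inf_{0\le q<1}\frac1{1-q}\int_q^1R_\Theta(v)\,dv,\qquad C=\sup_\Theta C(\Theta),\qquad T_0=\frac{k\ell}{sC}. \tag{2}$$

We will use the following properties of $\Phi_\theta[f]=\mathbb E\,\Lambda_\theta[f]\log\Lambda_\theta[f]$.

**Lemma 1.** *Along a piecewise affine path $f_\xi$,*

$$\frac{d}{d\xi}\Phi_\theta[f_\xi]=\int_0^1\frac{\partial f_\xi}{\partial\xi}(v)\,R_\theta[f_\xi](v)\,dv. \tag{3}$$

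*Moreover, $\mathbb E D(\Lambda_\theta[1]\|\Lambda_\theta[f])=\Phi_\theta[1]-\Phi_\theta[f]$, and this equals $\int_q^1R_\theta$ when $f=1_{[0,q)}$. For every $f$,*

$$\Phi_\Theta[1]-\Phi_\Theta[f]\ge C(\Theta)\int_0^1(1-f). \tag{4}$$

*Proof.* Increasing $f$ adds independent Poisson jumps of size $u(v)$ and subtracts their mean. For $\phi(\lambda)=\lambda\log\lambda$ we have $\phi(\lambda+u)-\phi(\lambda)-u\phi'(\lambda)=\psi(u,\lambda)$. This gives (3), and likewise $\frac d{dq}\Phi_\theta[1_{[0,q)}]=R_\theta(q)$ almost everywhere. The identity for $D$ holds because $\Lambda_\theta[f]$ is a conditional mean of $\Lambda_\theta[1]$.

For (4), put $q=\int f$. It suffices to show that $\Phi_\theta[f]\le\Phi_\theta[1_{[0,q)}]$. The increasing map $\chi$ that carries Lebesgue measure on $[0,q)$ to $f(v)\,dv$ satisfies $\chi(v)\ge v$. Hence $\Lambda_\theta[f]$ has jumps $u(\chi(v))\le u(v)$ at rate $\theta$ on $[0,q)$. Replace each jump by $u(v)$ with probability $u(\chi(v))/u(v)$ and by zero otherwise. Then add independent centered Poisson jumps to restore the rate $\theta$. Both steps preserve the conditional mean, and the result has the law of $\Lambda_\theta(q)$. Jensen's inequality finishes the proof. $\square$

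Note that $0<C\le1$, since $\Phi_\theta[1]-\Phi_\theta[0]$ is at most the variance of $\Lambda_\theta[1]$ divided by its mean.

## III. PULSE SEQUENCE AS A MULTIPLE-ACCESS CODE

We now show that $T_0$ is the minimum acquisition time. The bounds match when $T_0/n\to\infty$, that is, when $s=o(\rho\ell)$. If instead $T_0=O(n)$, the theorem shows that a bounded number of flight times suffices. Implied constants may depend on $\epsilon$, $\gamma$, and $\mu$. Operation counts exclude reading the pulse times and the counts.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following hold.*

*(a) Every scheme with $T\le(1-\epsilon)T_0$ has $\liminf\mathcal E\ge\delta$ on some evenly spread admissible sequence.*

*(b) The same is true of adaptive schemes if $C$ is replaced by $(1+\gamma)/(2\gamma)$ in $T_0$.*

*(c) There is a scheme with $T\le(1+\epsilon)T_0+O(n)$ that has $\limsup\mathcal E\le\epsilon$ on every admissible sequence. Its decoder uses $n(n/k)^{O(1)}$ operations.*

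*Proof of (a).* For $q<1$, draw a spectrum $x=x'+x''$ whose $2n$ summands are independent. The entry $x'_j$ is nonzero with probability $\rho q$, and then equals $u(v)$ with $v$ uniform on $[0,q)$. The entry $x''_j$ is nonzero with probability $\rho(1-q)$, and then equals $u(v)$ with $v$ uniform on $[q,1]$.

Let $\hat S=\{j:\hat x_j>u_0/2\}$, replaced by the empty set if it has more than $3k$ elements. Whenever $|S|\le3k/2$, we have $|S\setminus\hat S|\le2\|\hat x-x\|_1/u_0$.

Let $I$ be the mutual information between $x''$ and $y$, given $x'$ and the randomness of the scheme. Put $W_j=1\{x''_j>0\}$ and $Z_j=1\{j\in\hat S\}$. The variational formula for relative entropy, with test function $\ell W_jZ_j$, gives $I(W_j;Z_j)\ge\ell\,\mathbb EW_jZ_j-\mathbb EZ_j$. Since the $W_j$ are independent,

$$I\ge\ell\big((1-q)k-\mathbb E|S\setminus\hat S|\big)-3k. \tag{5}$$

For an upper bound, let $X'=a*x'$ and $X''=a*x''$. Comparison with a product Poisson law gives

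$$I\le s\sum_t\mathbb E\,D\big(\gamma+X'_t+X''_t\,\big\|\,\gamma+X'_t+\mathbb E[X''_t\mid a]\big).$$

Each divergence is convex in $X'_t$ and in $X''_t$. If $F$ is convex on $\mathbb R_+$, then $F-F(0)$ is superadditive. The expectation therefore does not decrease when we replace each Bernoulli summand by a compound Poisson summand with the same mean number of jumps. By Lemma 1,

$$I\le sT\int_q^1R_\Theta, \tag{6}$$

where $\Theta$ now denotes the law of the load $\rho\sum_ja_{t-j}$ at a uniformly random $t$. This law has finite support and does not depend on $q$. It is a limit of lists, so $C(\Theta)\le C$.

We must keep $q$ away from 1. Choose $q_0<1$ with $(u(q_0)/u_0)^2\le1+\epsilon/2$. Since $\Lambda_\theta(q)$ is a martingale in $q$, the function $\theta\,\mathbb E\psi(u_0,\Lambda_\theta(q))$ is nondecreasing. On $[q_0,1]$ it lies between $R_\theta/(1+\epsilon/2)$ and $R_\theta$. Thus the mean of $R_\Theta$ over $[q_0,1]$ is at most $1+\epsilon/2$ times its mean over $[q,1]$, for every $q\ge q_0$. It follows that some $q\le q_0$, depending on $n$, satisfies $\int_q^1R_\Theta\le(1+\epsilon)C(1-q)$.

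For this $q$, (5) and (6) give

$$\mathbb E|S\setminus\hat S|\ge\epsilon^2(1-q_0)k-3k/\ell .$$

The empirical measure of positions and abundances converges in probability to the required product measure, and $|S|/k$ is uniformly integrable. Some deterministic, evenly spread admissible sequence therefore satisfies the same bound up to $o(k)$. $\square$

*Proof of (b).* Take $q=0$ and note that (5) still holds. By independence of the entries, $I$ is at most the sum over $j$ of the information about $x_j$ given all the other entries. Bound each term by the relative entropy from the law of the counts with $x_j$ set to zero. The chain rule, which allows feedback, gives

$$I\le s\sum_t\mathbb E\sum_{j:\,a_{t-j}=1}\psi(x_j,\lambda_t-x_j)\le s\sum_t\mathbb E\sum_{j:\,a_{t-j}=1}\frac{1+\gamma}{2\gamma}\,\frac{x_j}{\lambda_t}\le\frac{1+\gamma}{2\gamma}\,sT .$$

Here we used $x_j\le1$ and $\lambda_t/(\lambda_t-x_j)\le1+1/\gamma$. We conclude as in (a). $\square$

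The constructions need two conventions. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. To give a pulse pattern *exposure* $\sigma$, we repeat it $\lceil\sigma/s\rceil$ times, add the records, and thin the sum. This yields independent counts $Y_t\sim\mathrm{Poisson}(\sigma\lambda_t)$.

We begin with a short pilot. It is too short to locate the lines, but it tells us what abundance to expect in each bin if that bin is occupied.

**Lemma 2.** *In time $o(k\ell/s)+2n$ one can obtain labels $z_1,\dots,z_n\in[u_0,2]$ such that, uniformly over $j\in S$, the probability that $|z_j-x_j|>\ell^{-1/8}+2/k$ is negligible.*

*Proof.* Give exposure $\sigma=\rho\sqrt\ell$ to a pattern $b$ of $n$ independent Bernoulli($p$) entries, with $p=1/k$, followed by $n$ zeros. Let $z_j$ be $\ell^{-1/2}\sum_{i=0}^{n-1}(b_i-p)Y_{j+i}$, clipped to $[u_0,2]$.

Before clipping, its mean given $b$ is $\bar z_j=\rho\sum_i(b_i-p)\lambda_{j+i}$, and $\mathbb E\bar z_j=(1-p)x_j$. Expand this sum in the centered variables $b_i-p$. The terms involving one variable have total variance $O(np)$. Those involving two have total variance $O(nkp^2)$. Hence $\operatorname{Var}\bar z_j=O(\rho)$.

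Outside an event of negligible probability, $|\bar z_j-\mathbb E\bar z_j|\le\ell^{-1/8}/2$ and $\|b\|_1\le2/\rho$. Then $\sum_i(b_i+p)\lambda_{j+i}=O(1/\rho)$, so the variance given $b$ is $O(\ell^{-1/2})$. Bernstein's inequality for weighted Poisson sums bounds the remaining failure probability by $\exp(-\Omega(\ell^{1/4}))$. $\square$

Call a line *mislabelled* if its label misses this accuracy. From a support estimate $\hat S$ we form $\hat x_j=z_j1\{j\in\hat S\}$. Then $\mathcal E\le\frac2k\mathbb E|\hat S\triangle S|+o(1)$, so it remains to find the support.

*Proof of Theorem 1(c).* Choose a list $\Theta$ and constants $\tau,\eta>0$ with

$$\tau C(\Theta)=1+3\eta,\qquad \tau<(1+\epsilon)/C. \tag{7}$$

We will choose a large integer $M$ and then a large integer $K$, both independent of $n$.

*The pulse sequence.* Take a prime $P\in[n,2n]$ and put $w=\lceil KP/k\rceil$. For $1\le i\le L$, let $b^i\in\{0,1\}^{\mathbb Z_P}$ have independent Bernoulli($\theta_i/K$) entries on $\{0,\dots,w-1\}$ and zeros elsewhere. Draw $\alpha\in\mathbb Z_P\setminus\{0\}$ and $\beta\in\mathbb Z_P$ uniformly. In run $i$, fire at time $t$ exactly when $b^i_{\alpha t}=1$. Discard the first period, and continue until the exposure is $\sigma=\tau k\ell/(LP)$. The runs take time $\tau k\ell/s+O(n)$.

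Rename bin $j$ as $\alpha j+\beta$ and sample $t$ as $\alpha t+\beta$. Run $i$ is then a cyclic convolution with $b^i$. Sample $t$ sees only the *window* $\{t-w+1,\dots,t\}$, which holds about $K$ lines.

*The decoder.* Cut $\mathbb Z_P$ into at most $k/(MK)$ arcs of length $Mw$. Ignore the remainder, which holds $O(1)$ lines on average. For an arc $J$, let $S_J=S\cap J$ and let $\mathcal T$ be the set of samples whose windows lie in $J$. Sums marked $\sum'$ run over $\mathcal T$ in all $L$ runs, and we suppress the run index. Define

$$\lambda^U_t=\gamma+\sum_{j\in U}z_jb_{t-j},\qquad \mathcal L(\kappa)={\sum}'(Y_t\log\kappa_t-\sigma\kappa_t).$$

The decoder maximizes $\mathcal L(\lambda^U)-(1+\eta)\ell|U|$ over $U\subseteq J$ with $|U|\le2MK$. There are $w^{O(1)}$ candidates, which gives the stated operation count.

*Regular arcs.* For $H\subseteq S_J$, let

$$\kappa^H_t=\gamma+\sum_{j\in H}x_jb_{t-j}+\sum_{j\in S_J\setminus H}x_j\,\mathbb Eb_{t-j},$$

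and let $g_t$ count the lines of $S_J\setminus H$ in the window of $t$. Call $t$ *good* if the measure $\frac1K\sum\delta_{x_j}$, summed over all lines in its window, lies in a small fixed weak neighborhood of $\mu$. If this neighborhood is small enough and $K$ is large enough, then for every good $t$ and every $H$,

$$\frac1L\sum_{\text{runs}}\mathbb E_b\,D(\lambda_t\|\kappa_t^H)\ge C(\Theta)\frac{g_t}K-\frac1M . \tag{8}$$

Indeed, otherwise there are counterexamples with $K\to\infty$ whose window measures tend to $\mu$. Along a subsequence, the parts belonging to $H$ tend to a measure $\nu\le\mu$. Put $f=(d\nu/d\mu)\circ u$. Then $g_t/K\to\int(1-f)$, and in run $i$ the pair $(\lambda_t,\kappa^H_t)$ tends in law to $(\Lambda_{\theta_i}[1],\Lambda_{\theta_i}[f])$ with bounded second moments. This contradicts (4).

Call $J$ *regular* if it satisfies four conditions:

- It has at most $2MK$ lines.
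- Its first $w$ and last $w$ bins together have at most $3K$ lines.
- None of its lines is mislabelled.
- At most $w/M$ samples in $\mathcal T$ fail to be good.

The map $j\mapsto\alpha j+\beta$ sends any two bins to a uniformly random pair of distinct residues. The events that different lines land in a given set are therefore negatively correlated. By Chebyshev's and Markov's inequalities, $\limsup_n\mathbb P(J\text{ is not regular})\to0$ as $K\to\infty$. Also $\mathbb E|S_J|^2=O(M^2K^2)$, with an absolute constant.

*Decoding a regular arc.* Condition on the pilot and on $\alpha,\beta$. For a candidate $U$, write $H=U\cap S_J$, $g=|S_J\setminus U|$, and $h=|U\setminus S_J|$. The Poisson generating function gives

$$\log\mathbb E\big[e^{\mathcal L(\lambda^U)-\mathcal L(\kappa^H)}\,\big|\,b\big]=\sigma{\sum}'\frac{(\lambda_t-\kappa^H_t)(\lambda^U_t-\kappa^H_t)}{\kappa^H_t}. \tag{9}$$

The factor $\lambda_t-\kappa_t^H$ is centered and uses only the bits $b_{t-j}$ with $j\in S_J\setminus U$. The other factors use only bits with $j\in U$. Every summand therefore has mean zero.

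The summands are bounded, and each of the $Lw$ bits affects at most $4MK$ of them. By McDiarmid's inequality, the sum exceeds $w^{2/3}$ with probability $\exp(-\Omega(w^{1/3}))$. Since $\sigma w=O(\ell)$, the expression (9) is at most $o(\ell)$ for all candidates at once, with probability $1-o(1)$. There are $O(e^{h\ell})$ candidates with a given $h$. Markov's inequality and a union bound now give, with probability $1-o(1)$,

$$\mathcal L(\lambda^U)-\mathcal L(\kappa^H)\le(h+1)\ell\quad\text{for all }U. \tag{10}$$

Next, given $b$, the difference $\mathcal L(\lambda)-\mathcal L(\kappa^H)$ has mean $\sigma\sum'D(\lambda_t\|\kappa_t^H)$ and variance $O(\ell)$. McDiarmid's inequality puts this mean within $o(\ell)$ of its expectation. A line away from the ends of $J$ lies in $w$ windows, so regularity gives $\sum_{t\text{ good}}g_t\ge w(g-5K)$.

We now apply (8), using $\sigma Lw=(1+o(1))\tau K\ell$ and $C(\Theta)\le1$. There are only boundedly many sets $H$, and replacing the true abundances by their labels changes $\mathcal L$ by $o(\ell)$. Thus, with probability $1-o(1)$,

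$$\mathcal L(\lambda^{S_J})-\mathcal L(\kappa^H)\ge\big((1+3\eta)g-6\tau K-1\big)\ell\quad\text{for all }H. \tag{11}$$

The maximizer satisfies $\mathcal L(\lambda^U)-\mathcal L(\lambda^{S_J})\ge(1+\eta)(h-g)\ell$. With (10) and (11), this yields

$$\eta(g+h)\le6\tau K+2 .$$

Such arcs contribute at most $k(6\tau+2)/(\eta M)$ errors in total, which is a small multiple of $k$ for large $M$. Any other arc contributes at most $2MK+|S_J|$ errors. By Cauchy–Schwarz, their expected total is an arbitrarily small multiple of $k$ once $K$ and then $n$ are large. $\square$

## IV. RECOVERY IN NEARLY LINEAR TIME

The exponent in Theorem 1(c) grows as $\epsilon$ decreases. We next give a decoder that tests each bin only once. It applies to the independent pulses of [1] and also to bursts, for which it reaches capacity when the lines are evenly spread.

**Theorem 2.** *Fix $\epsilon>0$. Each of the following schemes, preceded by the pilot of Lemma 2, has a decoder that uses $O(n\ell)$ operations in expectation.*

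*(a) For fixed $\theta>0$, independent pulses of probability $\theta/k$ give $\mathcal E\to0$ on every admissible sequence in total time*

$$T\le\frac{(1+\epsilon)k\ell}{s\inf_qR_\theta(q)}+O(n).$$

*(b) Suitable repeated random bursts give $\mathcal E\to0$ on every evenly spread admissible sequence in total time $T\le(1+\epsilon)T_0+O(n)$.*

Both parts follow from one lemma. Condition on the pilot, and assume that a negligible fraction of the lines is mislabelled. By Lemma 2 this holds with probability $1-o(1)$. We output the empty set whenever more than $2k$ bins are accepted, so events of vanishing probability do not affect $\mathcal E$.

Give exposure $\sigma$ to a pattern $b$ with independent entries of means $p_i=O(1/k)$. Use a set of samples $\mathcal T$ for which $d=\sum_{t\in\mathcal T}p_{t-j}$ is the same for every bin $j$. Assume that

$$d=\Omega(1/\rho),\qquad \sum_ip_i=O(d),\qquad \sigma d=O(\ell). \tag{12}$$

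Using only its position and label, assign each bin $j$ a round $r(j)$. The number of rounds is bounded. Bins with $r(j)=\infty$ are never tested, and we assume that they contain $o(k)$ lines. The ideal predicted intensity in round $r$ is

$$\kappa^r_t=\gamma+\sum_{j\in S,\ r(j)<r}x_jb_{t-j}+m_t^r,\qquad m^r_t=\sum_{j\in S,\ r(j)\ge r}x_jp_{t-j}.$$

**Lemma 3.** *Suppose that the decoder knows numbers $\hat m_t^r\ge0$ with $\hat m^r_t-m^r_t\to0$ uniformly. Suppose also that, for a fixed $\eta>0$, every tested line satisfies*

$$\sigma\sum_{t\in\mathcal T}p_{t-j}\,\mathbb E\psi(z_j,\kappa_t^{r(j)})\ge(1+2\eta)\ell. \tag{13}$$

*Then $S$ can be found with $o(k)$ expected errors in $O(n\ell)$ expected operations.*

*Proof.* All sums over $t$ are over $\mathcal T$. Let $N_t=\sum_{j\in S}b_{t-j}$.

*Concentration of the pattern.* Fix a bin $j$. Let $Z=\sum_tb_{t-j}G_t$, where $G_t$ depends only on $(b_{t-j'})_{j'\in S}$ and $|G_t|=O(1+N_t)$. We claim that

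$$\mathbb P(|Z-\mathbb EZ|>d/\ell)=O(\ell^4\rho^2). \tag{14}$$

Split the indices of $b$ into $O(d)$ groups, each with $\sum p_i\le1$. Resample one group $B$, and let $b^*$ be the entrywise maximum of the old and new patterns. With $S^+=S\cup\{j\}$, the change in $Z$ is at most a constant times

$$\sum_{i\in B}b^*_i\sum_{j'\in S^+}b^*_{i+j'-j}\sum_{j''\in S^+}b^*_{i+j'-j''}.$$

Expand the fourth power as a sum over twelve indices of $b^*$. Given the earlier indices, each index either repeats one of them, in at most eleven ways, or ranges over new indices whose probabilities sum to $O(1)$. The fourth moment is therefore $O(1)$.

The same bound holds for each increment of the Doob martingale that reveals the groups in turn. Burkholder's inequality gives $\mathbb E(Z-\mathbb EZ)^4=O(d^2)$, and (14) follows.

*Ideal scores.* For a tested bin $j$, abbreviate $\kappa_t=\kappa_t^{r(j)}$ and define

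$$Y(j)=\sum_tb_{t-j}Y_t,\qquad \Gamma_j=\sum_tb_{t-j}Y_t\log\Big(1+\frac{z_j}{\kappa_t}\Big)-\sigma dz_j .$$

We apply (14) with $G_t$ equal to $\lambda_t$, to $\lambda_t/\kappa_t$, and to $\lambda_t\log(1+z_j/\kappa_t)$.

If $j\notin S$, then $b_{t-j}$ is independent of $(\lambda_t,\kappa_t)$, and $\mathbb E[\lambda_t\mid\kappa_t]=\kappa_t$. Outside the event in (14),

$$\log\mathbb E[e^{\Gamma_j}\mid b]=\sigma z_j\Big(\sum_tb_{t-j}\frac{\lambda_t}{\kappa_t}-d\Big)=O(1).$$

Hence $\Gamma_j\ge(1+\eta/2)\ell$ has probability $O(\rho^{1+\eta/2}+\ell^4\rho^2)$. Call an empty bin *exceptional* if this occurs.

If $j$ is a correctly labelled line, then $\kappa_t$ is independent of $b_{t-j}$, and $\mathbb E[\lambda_t\mid\kappa_t,b_{t-j}=1]=\kappa_t+z_j+o(1)$. By (13), $\mathbb E\Gamma_j\ge(1+2\eta-o(1))\ell$. By (14) and Bernstein's inequality, there is a constant $c$ such that, except with negligible probability,

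$$\Gamma_j\ge(1+3\eta/2)\ell,\qquad Y(j)\le c\ell. \tag{15}$$

Say that $j$ *touches* $t$ if $b_{t-j}=1$ and $Y_t>0$. Since $N_t$ is a Bernoulli sum of bounded mean, a line touches a sample with $N_t\ge\ell$ with probability $O(\ell e^{-\ell})$. Call a tested line *exceptional* if it does so, violates (15), or is mislabelled.

Let $V$ be the number of exceptional bins plus the sum of $Y(j)$ over exceptional lines. Since $\mathbb EY(j)^2=O(\ell^2)$, the bounds above and Cauchy–Schwarz show that $\mathbb EV/k$ is negligible.

*The decoder.* At the start of round $r$, form

$$\hat\kappa^r_t=\gamma+\sum_{j\text{ already accepted}}z_jb_{t-j}+\hat m^r_t .$$

Go through the bins of this round in any order. Accept $j$ if all of the following hold:

1. $Y(j)\le c\ell$.
2. Each sample that $j$ touches is touched by fewer than $\ell$ bins accepted so far.
3. The score $\Gamma_j$, computed with $\hat\kappa^r$ in place of $\kappa^r$, is at least $(1+\eta)\ell$.

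The work is proportional to $n$ plus the number of touching pairs, whose mean is $O(n\ell)$. The same bound covers the computation of the labels.

*Propagation of errors.* This part of the argument is deterministic. Let $e_r$ count the wrong decisions through round $r$. In round $r$, call a sample *spoiled* if it is touched by an exceptional line or by a bin decided wrongly in an earlier round. There are at most $A=c\ell e_{r-1}+V$ spoiled samples.

At an unspoiled sample with $Y_t>0$, we have $\hat\kappa_t^r=(1+o(1))\kappa^r_t$. A score depends on the predicted intensity only at samples that the bin touches. Thus a bin that passes test 1 and touches no spoiled sample has a computed score within $o(\ell)$ of its ideal score.

A falsely accepted bin must therefore be exceptional or touch a spoiled sample. By test 2, the number $F$ of false acceptances through round $r$ is at most $e_{r-1}+V+(\ell+1)A$.

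A rejected line that is not exceptional either touches a spoiled sample or fails test 2. Every sample it touches has $N_t<\ell$. If it fails test 2, it therefore shares a sample with a falsely accepted bin. There are at most $\ell(A+c\ell F)$ such rejected lines.

Together these bounds give $e_r=O(\ell^4)(e_{r-1}+V)$. After boundedly many rounds, the expected number of wrong decisions is $\ell^{O(1)}\mathbb EV=o(k)$. $\square$

*Proof of Theorem 2.* Fix a small $\Delta$ with $1/\Delta$ an integer. Divide $[u_0,2]$ into intervals of length at most $\Delta$, cutting at points that are not atoms of $\mu$. The *class* of a bin is the interval that contains its label. Let $Q_c$ be the preimage under $u$ of interval $c$. The lines of class $c$ have the restriction of $\mu$ to that interval as their limiting abundance measure. Classes with $|Q_c|=0$ hold $o(k)$ lines and are never tested.

For (a), choose $\tau$ with $\tau\inf_qR_\theta(q)=1+3\eta<1+\epsilon$. Take $m=\lceil\tau k\ell/s\rceil+2n$ and $\mathcal T=\{n+1,\dots,m\}$. Thin the counts to exposure $\sigma=\tau k\ell/(m-n)$. Then (12) holds and $\sigma d=\tau\theta\ell$.

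Test one class in each round, strongest first. In the round of class $c$, let $q$ be the left endpoint of $Q_c$. Then $m^r_t\to\theta\int_q^1u$, and $\kappa^r_t$ tends in law to $\Lambda_\theta(q)$. Since $|z_j-u(q)|\le\Delta$, the left side of (13) is at least $\tau\ell(R_\theta(q)-O(\Delta)-o(1))$. Lemma 3 applies for small $\Delta$.

For (b), choose $\Theta,\tau,\eta$ as in (7), and an integer $M$ with $(1+1/M)\tau<(1+\epsilon)/C$. The pattern consists of $L$ bursts. Burst $i$ has $\lfloor n/M\rfloor$ independent Bernoulli($M\theta_i/k$) entries, followed by $n$ zeros. Use all samples, with exposure $\sigma=\tau k\ell/(Ln)$. This meets the time bound and (12).

Measure positions in units of $n/M$. The bins occupy $(0,M]$, and a sample at time $\xi$ after the start of a burst sees the positions $(\xi-1,\xi]$. Give each class a *front* $g_c$, initially zero, which marks how far that class has been tested. Each round tests one class on $(g_c,g_c+\Delta]$ and advances its front. When a front reaches $M$, the class is finished and we set $g_c=\infty$.

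We claim that some unfinished class can always advance. For $v\in Q_c$, let $f_\xi(v)$ be the length of $(\xi-1,\xi]\cap(-\infty,g_c]$. As $\xi$ increases, $f_\xi$ moves from 1 to the indicator of the finished classes. On $Q_c$, its derivative is $-1$ for $g_c<\xi<g_c+1$ and zero otherwise. Integrating (3) and applying (4) gives

$$\sum_{c\text{ unfinished}}\int_{Q_c}\int_{g_c}^{g_c+1}R_\Theta[f_\xi](v)\,d\xi\,dv\ \ge\ C(\Theta)\sum_{c\text{ unfinished}}|Q_c| .$$

Hence there are an unfinished class $c$ and a rank $v\in Q_c$ with

$$\int_{g_c}^{g_c+1}R_\Theta[f_\xi](v)\,d\xi\ge C(\Theta). \tag{16}$$

Advance this class. This defines a deterministic schedule with boundedly many rounds.

Because the lines are evenly spread, $m_t^r$ approaches a known function of $\xi$ uniformly. In burst $i$, the limiting law of $\kappa_t^r$ is that of $\Lambda_{\theta_i}[f_\xi]$ with the nonnegative contributions of positions outside $(0,M]$ deleted. This convergence is also uniform in $\xi$, and the deletion can only increase $\psi$. Each bin tested in this round lies within $\Delta$ of $g_c$ and has a label within $\Delta$ of $u(v)$. By (16), the left side of (13) is at least $\tau\ell(C(\Theta)-O(\Delta)-o(1))$. Lemma 3 again applies for small $\Delta$. $\square$

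## V. THE OPTIMAL PULSE RATE

We evaluate (2) in two cases. The second uses the abundances and background of the simulations in [1].

**Corollary 3.** *(a) If all abundances equal 1, then, with $N\sim\mathrm{Poisson}(\theta)$,*

$$C=\sup_{\theta>0}\big\{\mathbb E(\gamma+N)\log(\gamma+N)-(\gamma+\theta)\log(\gamma+\theta)\big\}.$$

*(b) Let $\mu$ be log-uniform on $[0.1,1]$ and let $\gamma=0.05$. Then $C=\max_\theta R_\theta(1)$, and the maximum is attained at some $\theta^*\in(0,4)$. For every $\epsilon>0$, the pilot followed by independent pulses of probability $\theta^*/k$ gives $\mathcal E\to0$ on every admissible sequence in time $(1+\epsilon)T_0+O(n)$. Decoding takes $O(n\ell)$ expected operations.*

*Proof.* In (a), $R_\theta(q)$ is nondecreasing, because $\psi$ is convex in $\lambda$ and $\Lambda_\theta(q)$ is a martingale. The infimum in (2) is therefore attained at $q=0$, and Lemma 1 gives the formula.

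In (b), $u(q)=10^{-q}$. Letting $q\to1$ in (2) shows that $C\le\sup_\theta R_\theta(1)$. By Theorem 2(a), it suffices to prove that $R_\theta$ is nonincreasing for $\theta\le4$, and that the supremum is attained below 4.

Put $r=u(q)/\Lambda_\theta(q)$. Differentiating as in Lemma 1 gives

$$R_\theta'(q)=\theta u(q)\,\mathbb E\big[\theta\,\omega(r)-\log10\cdot\log(1+r)\big],$$

where

$$\omega(r)=r-\Big(2+\frac1r\Big)\log\Big(1+\frac{r^2}{1+2r}\Big)\le\frac{r^3}{2+4r+r^2}.$$

The inequality uses $\log(1+z)\ge2z/(2+z)$. Since $\Lambda_\theta(q)\ge0.05+\theta(u(q)-0.1)/\log10$, either $\theta r\le\log10$ or $r\le2$. In the first case, $\theta\omega(r)\le\log10\cdot r/(1+r)$. In the second case, for $\theta\le4$, we have $\theta\omega(r)\le8r/7\le\log10\cdot(r/2)\log3$. Both bounds are at most $\log10\cdot\log(1+r)$, so $R'_\theta\le0$.

Now let $X_1,X_2,\dots$ be independent with law $\mu$. Then

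$$R_\theta(1)=\sum_{i\ge1}\frac{e^{-\theta}\theta^i}{i!}\,c_i,\qquad c_i=i\,\mathbb E\psi(0.1,\ 0.05+X_1+\dots+X_{i-1}).$$

Jensen's inequality, with $\mathbb EX_1=0.9/\log10$, shows that $c_1,\dots,c_5$ exceed $0.0647$, $0.0211$, $0.0173$, $0.0159$, and $0.0151$. Hence $R_{1.5}(1)>0.030$.

In the other direction, $c_1<0.0648$ and $c_2\le0.01\,\mathbb EX_1^{-1}<0.0391$. The expected reciprocal of a sample mean is nonincreasing in the sample size. For two samples it is at most $(\mathbb EX_1^{-1/2})^2<3.53$. Thus $c_3<0.0265$, and $c_i<0.0236$ for $i\ge4$. For $\theta\ge4$, the Poisson probabilities of 1, 2, and 3 are below $0.0733$, $0.1466$, and $0.1954$. Therefore

$$R_\theta(1)<0.0236+0.0412(0.0733)+0.0155(0.1466)+0.0029(0.1954)<0.0295 .$$

Since $R_\theta(1)$ is continuous in $\theta$ and vanishes at 0, its maximum is attained in $(0,4)$. $\square$

## VI. DISCUSSION

The following approximate numerical values play no role in the proofs. In Corollary 3(b), $\theta^*\approx1.5$ and $C\approx0.032$. At $\theta=2$ the rate is only about four percent lower. This is consistent with the empirical rule $p\approx2/k$ of [1], although our theorems are asymptotic and those simulations were not. For equal abundances and $\gamma\to0$, the maximum is about $0.58$, at a load of about $1.34$.

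The theorems also give the constant in the speed-up. By Stein's lemma, a conventional instrument needs $(1+o(1))\ell/(s\psi(u_0,\gamma))$ separate pulses to tell the weakest lines from the empty bins, and each pulse takes time $n$. When $T_0\gg n$, the best nonadaptive speed-up is therefore

$$(1+o(1))\,\frac nk\cdot\frac{C}{\psi(u_0,\gamma)}.$$

This is about $n/(2k)$ in the setting of Corollary 3(b). By Theorem 1(b), even feedback cannot improve on the order $n/k$.

Our guarantees hold for each fixed spectrum over a random pulse sequence, whereas expansion is a property that holds for all supports at once. They also allow a small fraction of errors. Like the analysis in [1], they ignore peak width, timing jitter, and any minimum spacing between pulses. We have not determined the threshold for exact recovery or the best constant with feedback. Nor do we know whether independent pulsing attains $C(\theta)$ for every abundance distribution.
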